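\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\HH}{\mathrm{H}}
\newcommand{\II}{\mathrm{I}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\CMI}{\mathsf{CMI}}
\newcommand{\Sens}{\mathsf{Sens}}
\newcommand{\Hel}{\mathrm{Hel}}
\newcommand{\kl}{\mathrm{kl}}
\newcommand{\one}{\mathbf{1}}

\title{Learning a VC Class with $O(d)$ Bits of Conditional Information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
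\maketitle

\begin{abstract}
Does every learnable class have an optimal learner that reveals little about its training set? We study this question for the conditional mutual information (CMI) between the sample and the output hypothesis. We prove that every class of VC dimension $d$ has a proper learner with CMI $O(d)$ whose expected empirical error, on every sample of size $n$, is within $O(\sqrt{d/n})$ of the minimum. This proves the agnostic conjecture in the COLT 2020 open problem of Steinke and Zakynthinou. The bound is tight for every class, so the information needed to learn at the optimal rate is the VC dimension, up to absolute constants.

We also determine the trade-off between information and error for proper learning in the realizable case. With a CMI budget $b$ between a constant multiple of $d$ and $d\log(n/d)$, the optimal worst-case error is $\Theta\big(d^2\log^2(n/d)/(bn)\big)$. Both upper bounds come from a stability property: the squared Hellinger distances caused by deleting single examples have a small sum.
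\end{abstract}

\section{Introduction}

An algorithm whose output says little about its training sample cannot overfit. Xu and Raginsky \cite{XR} and Bassily et al.\ \cite{BMNSY} made this precise by bounding the generalization gap in terms of the mutual information $\II(S;A(S))$. The converse is more delicate. Nachum, Shafer and Yehudayoff \cite{NSY} found classes of VC dimension $d$ over a domain $\cX$ for which every proper and consistent learner reveals $\Omega(d\log\log(|\cX|/d))$ bits. They closed by asking for general constructions of learners that use as little information as possible, and for a sense in which low information is necessary for learnability.

The quantity $\II(S;A(S))$ cannot provide that sense, since it is unbounded even for improper learners of thresholds \cite{LM}. One source of trouble is that a single example may carry arbitrarily many bits. Steinke and Zakynthinou \cite{SZ} therefore proposed to charge at most one bit per example. Fix $n$ pairs of examples, and let uniform bits $U_1,\dots,U_n$ select one example from each pair to form the training sample. The \emph{conditional mutual information} $\CMI(A)$ is the information that the output of $A$ contains about $U$, for the worst choice of pairs.

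They proved that the expected generalization gap is at most $\sqrt{2\,\CMI(A)/n}$, and that every class of VC dimension $d$ has an empirical risk minimizer with CMI $O(d\log n)$. This bound grows with the sample size, and it misses the optimal learning rate $\sqrt{d/n}$. In the open problem \emph{Information Complexity of VC Learning} \cite{SZopen}, they conjectured that CMI $O(d)$ is attainable once the learner may exceed the minimum empirical error by $O(\sqrt{d/n})$. Our main result proves this conjecture. Below, $L_S$ and $L_p$ are the empirical and true errors, and information is measured in nats.

\begin{theorem}[\textbf{Upper bound for VC classes}]\label{thm:main}
Let $\cH$ have VC dimension $d\ge1$, and let $n\geq 1$. There is a randomized proper learner $A$ with $\CMI(A)\le 608\,d$ such that, for every sample $S$ of size $n$,
\[
\E\, L_S(A(S))\le \min_{h\in\cH}L_S(h)+68\sqrt{d/n}.
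\]
Consequently, $\E\, L_p(A(S))\le \inf_{h\in\cH}L_p(h)+103\sqrt{d/n}$ for every distribution $p$ and $S\sim p^n$.
\end{theorem}

The information bound depends on neither the sample size nor the domain, and it concerns the entire output hypothesis. We have not optimized the constants. The theorem extends to bounded real-valued losses of pseudo-dimension $d$ (Corollary~\ref{cor:real}). A standard fingerprinting argument shows that no class can do with less.

\begin{theorem}[\textbf{Lower bound for every class}]\label{thm:lower}
Let $\cH$ have VC dimension $d$, and let $0<\varepsilon\le 1/9$. Suppose that a learner $A$, proper or not, uses $n$ examples and satisfies $\E\,L_p(A(S))\le\inf_{h\in\cH}L_p(h)+\varepsilon$ for all $p$. Then $\sup_p\CMI_p(A)=\Omega\big(d^2/(\varepsilon^2n)\big)$.
\end{theorem}

Here $\CMI_p(A)\le\CMI(A)$ is the version of CMI in which the pairs are drawn from $p$. When $n/d$ exceeds an absolute constant, the least CMI with which one can learn $\cH$ at the rate of Theorem~\ref{thm:main} is thus $\Theta(d)$. In this sense learnability and low information are equivalent, and a single construction is optimal for all classes.

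Steinke and Zakynthinou made a second conjecture, that CMI $O(d)$ is compatible with empirical error $O(d/n)$ on realizable samples. Haghifam et al.\ \cite{HDMR} refuted it for proper learners, which may need error $\Omega(d\log(n/d)/n)$ regardless of information \cite{BHMZ}. We find the correct statement, which has a second logarithm.

\begin{theorem}[\textbf{The realizable trade-off}]\label{thm:real}
There are absolute constants $c,C,N_0>0$ such that the following holds whenever $n/d\ge N_0$ and $88d\le b\le d\ln(n/d)$. Put
\[
R=\frac{d^2\ln^2(n/d)}{b\,n}.
\]
\begin{enumerate}
\item Every class of VC dimension $d$ has a proper learner with $\CMI_p(A)\le b$ and $\E\,L_p(A(S))\le CR$ for all realizable $p$.
\item For some class of VC dimension $d$, every proper learner with $\CMI_p(A)\le b$ for all realizable $p$ has $\E\,L_p(A(S))\ge cR$ for some realizable $p$.
\end{enumerate}
\end{theorem}

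So the optimal error of a proper learner with CMI $O(d)$ is $\Theta(d\log^2(n/d)/n)$. Reaching the best proper rate $d\log(n/d)/n$ requires CMI $\Omega(d\log(n/d))$. We do not settle the second conjecture for improper learners.

\subsection*{Related work}

\textbf{Mutual information.} Livni and Moran \cite{LM} showed that the obstruction found in \cite{BMNSY,NSY} persists for arbitrary learners of thresholds. Pradeep, Nachum and Gastpar \cite{PNG} showed that classes of finite Littlestone dimension can be learned with finite mutual information. Unconditional information is therefore tied to online learnability.

\textbf{Conditional mutual information.} The closest earlier results are the $O(d\log n)$ bound of \cite{SZ} and the work of Haghifam et al.\ \cite{HDMR}, who removed the dependence on $n$ for several families of classes. The \emph{evaluated} CMI measures only the information in the losses on the $2n$ examples. It is at most the CMI, and it and its leave-one-out version are studied in \cite{SZ,HDMR,HMRD}. Hanneke and Wang \cite{HW} is a recent study of optimal information bounds for VC learning in the conditional framework. To our knowledge, no earlier work bounds the CMI of the output hypothesis by $O(d)$ at the optimal agnostic rate for all VC classes.

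\textbf{Sample compression schemes.} A compression scheme of size $k$ has CMI $O(k\log n)$ \cite{SZ}, and a stable one has CMI $O(k)$ \cite{HDMR}. Schemes of size $O(d^2\log^2d)$ always exist \cite{Cai}. Stable schemes, however, may need size $\Omega(d^2)$ \cite{HS,BdCIM}, so their size cannot give a linear bound. The sensitivity defined in Section~\ref{sec:sens} relaxes the size of a stable scheme.

\textbf{Differential privacy.} Building a cover from part of the data and applying the exponential mechanism \cite{MT} to it is a familiar method in semi-private learning \cite{BNS,ABM}. Dagan and Feldman \cite{DF} used it with a random subsample to obtain stable predictions, and our learner starts from the same design. We need to control the whole hypothesis, which may identify members of the subsample. The proof of Theorem~\ref{thm:lower} is the fingerprinting argument with a beta prior \cite{SU}. Attias et al.\ \cite{ADHLR} used fingerprinting for CMI lower bounds in convex optimization.

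\textbf{Chaining.} Chaining has been combined with exponential weights \cite{CL}, PAC-Bayes bounds \cite{AB}, mutual information \cite{AAV} and CMI \cite{HGKS}. The distribution on a tree used in Section~\ref{sec:upper} is a multilevel Gibbs distribution of the kind studied by Asadi and Abbe \cite{AA}.

\subsection*{Proof Outline}

In Section~\ref{sec:sens} we reduce CMI to a property of one fixed sample. Delete each example in turn, measure the squared Hellinger distance by which the output distribution moves, and add up. The CMI is at most four times the largest possible sum.

In Section~\ref{sec:upper} we prove Theorem~\ref{thm:main}. The learner builds a cover of $\cH$ from a secret random subsample and then selects a member of the cover. An example can influence the output in two ways. First, it may belong to the subsample. If the sampling rate is $\rho$, the total influence of this kind is at most a constant times the entropy of the output \emph{divided by $\ln(1/\rho)$}. The entropy is $O(d\ln(n/d))$, and we can afford a rate that is a power of $d/n$, so the logarithms cancel. Second, the example contributes to the empirical error that guides the selection. We select from coarse to fine, and become greedier as the remaining candidates get closer to each other. The costs in error and in influence then both decay geometrically along the scales.

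In Section~\ref{sec:real} we prove Theorem~\ref{thm:real}. A small sampling rate is no longer affordable, and we use the density of the one-inclusion graph in its place. The lower bound uses a class in which nearly every hypothesis that looks good on the sample does so by luck, and choosing a lucky hypothesis reveals information.

\section{Preliminaries}\label{sec:prelim}

\subsubsection*{Standard notation}

We write $[n]=\{1,\dots,n\}$. As in \cite{NSY}, distributions over examples have finite support. This only serves to avoid questions of measurability: our upper bounds are proved for each fixed sample, so they hold for any distribution under which the relevant expectations are defined. Throughout,
\[
N=n/d,\qquad \varphi(m)=d\ln\big(e(1+m/d)\big).
\]
The function $\varphi$ is increasing and concave.

\subsubsection*{Information theory}

Entropy and mutual information are denoted $\HH$ and $\II$, with natural logarithms. The Hellinger distance between discrete distributions is $\Hel(P,Q)=\|\sqrt P-\sqrt Q\|_2$. Its square is jointly convex. We also use the Donsker--Varadhan inequality: if $U'$ has the law of $U$ and is independent of $Y$, then for every bounded $F$,
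\begin{equation}\label{eq:DV}
\II(U;Y)\ge \E F(U,Y)-\ln\E\, e^{F(U',Y)}.
\end{equation}

\subsubsection*{Learning theory}

Let $\cH\subseteq\{0,1\}^{\cX}$, $\cZ=\cX\times\{0,1\}$ and $\ell(h,(x,y))=\one[h(x)\ne y]$. For a sample $S=(z_1,\dots,z_n)$ and a distribution $p$ over $\cZ$, let
\[
L_S(h)=\frac1n\sum_{i=1}^n\ell(h,z_i),\qquad L_p(h)=\E_{z\sim p}\,\ell(h,z).
\]
A sample or a distribution is \emph{realizable} if some $h\in\cH$ has zero error on it. A learner is a randomized map from samples to functions $\cX\to\{0,1\}$. It is \emph{proper} if its output always lies in $\cH$. We write $A(S)$ both for the output and for its distribution.

\begin{definition}
Fix a well-ordering of $\cH$ and a sample $S$. The \emph{pattern} of $h$ on $T\subseteq[n]$ is $(\ell(h,z_i))_{i\in T}$. The set of patterns on $T$ is denoted $\cF_T$. The \emph{representative} of $f\in\cF_T$ is the first hypothesis whose pattern on $T$ is $f$.
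\end{definition}

If $\cH$ has VC dimension $d$, then each $\cF_T$ has VC dimension at most $d$. This is the only property of $\ell$ that our upper bounds use. Sauer's lemma \cite{Sauer} gives $|\cF_T|\le\binom{|T|+d}{d}$, so
\begin{equation}\label{eq:sauer}
\ln|\cF_T|\le\varphi(|T|).
\end{equation}
The next observation is the reason for using one global order, as is done in \cite{SZ}.

\begin{fact}\label{fact:rep}
The representative of a pattern on $T$ is also the representative of its own pattern on $[n]$. Hence, over all $T\subseteq[n]$ together, there are at most $e^{\varphi(n)}$ representatives.
\end{fact}

\subsubsection*{Information complexity}

\begin{definition}[\cite{SZ}]
A \emph{supersample} is an array $\tilde z=(\tilde z_{i,0},\tilde z_{i,1})_{i\in[n]}$ of examples. For $U$ uniform in $\{0,1\}^n$, the training sample is $\tilde z_U=(\tilde z_{i,U_i})_i$ and the \emph{ghost sample} is $(\tilde z_{i,1-U_i})_i$. Define
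\[
\CMI(A)=\sup_{\tilde z}\II(U;A(\tilde z_U)),\qquad \CMI_p(A)=\E_{\tilde z\sim p^{2n}}\,\II(U;A(\tilde z_U)),
\]
where each mutual information is computed with $\tilde z$ fixed.
\end{definition}

Bounds of the following kind are due to \cite{SZ}. A proof appears in Appendix~\ref{app:misc}.

\begin{lemma}\label{lem:gen}
Fix $\tilde z$ and a function $g(h,z)\in[0,1]$. Let $h=A(\tilde z_U)$, and let $G$ and $G'$ be the sums of $g(h,\cdot)$ over the training and ghost samples. Then
\[
|\E G'-\E G|\le\sqrt{2n\,\II(U;h)},\qquad \E G'\le 3\,\E G+2\,\II(U;h).
\]
In particular, for $S\sim p^n$ and $h=A(S)$,
\[
|\E L_p(h)-\E L_S(h)|\le\sqrt{2\,\CMI_p(A)/n},\qquad \E L_p(h)\le3\,\E L_S(h)+2\,\CMI_p(A)/n.
\]
\end{lemma}

\section{Sensitivity and Information}\label{sec:sens}

Our learners also accept a sample $S^{-i}$ from which the $i$-th example is missing. They then run on the indices $[n]\setminus\{i\}$, with all numerical parameters unchanged. On each input they have finitely many possible outputs.

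\begin{definition}
The \emph{sensitivity} of $A$ at $S$ is
\[
\Sens(A,S)=\sum_{i=1}^n\Hel^2\big(A(S),A(S^{-i})\big).
\]
\end{definition}

A stable compression scheme of size $k$ has sensitivity at most $2k$, because at most $k$ terms are nonzero. An algorithm that is $\varepsilon$-differentially private under deletions has sensitivity $O(\varepsilon^2n)$, because all terms are small. Our learners mix these two behaviors.

\begin{lemma}\label{lem:sens}
For every supersample, $\II(U;A(\tilde z_U))\le4\,\E_U\,\Sens(A,\tilde z_U)$.
\end{lemma}

\begin{proof}
Let $h=A(\tilde z_U)$. The chain rule and the independence of the bits give $\II(U;h)\le\sum_i\II(U_i;h\mid U_{-i})$. Fix $i$ and the value of $U_{-i}$. Let $P_0,P_1$ be the laws of $h$ for the two values of $U_i$, and let $P_*$ be the law of the output when the $i$-th example is deleted. The last law does not depend on $U_i$. Under this conditioning,
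\[
\II(U_i;h)\stackrel{(a)}{\le}\sum_h\frac{(P_0(h)-P_1(h))^2}{2(P_0(h)+P_1(h))}
\stackrel{(b)}{\le}\Hel^2(P_0,P_1)
\stackrel{(c)}{\le}4\,\E_{U_i}\Hel^2(P_{U_i},P_*).
\]
Step (a) bounds the KL divergence of each $P_u$ from $(P_0+P_1)/2$ by the $\chi^2$ divergence. Step (b) uses $(\sqrt x+\sqrt y)^2\le2(x+y)$, and (c) follows from the triangle inequality. Average over $U_{-i}$ and sum over $i$.
\end{proof}

\section{The Upper Bound for VC Classes}\label{sec:upper}

We state three lemmas, describe the learner, and then prove Theorem~\ref{thm:main}. The lemmas are proved in Appendix~\ref{app:upper}.

The first lemma limits the influence of membership in a secret subsample. Intuitively, pointing out one member of the subsample takes $\ln(1/\rho)$ nats, so an output $Y$ can point out only about $\HH(Y)/\ln(1/\rho)$ of them.

\begin{lemma}[\textbf{Secret subsampling}]\label{lem:secret}
Let $B_1,\dots,B_n$ be independent Bernoulli variables of mean $0<\rho\le1/4$. Let $Y$ be a finitely valued random variable on the same space, with law $P$, and let $P_i$ be its law given $B_i=0$. Then
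\[
\sum_{i=1}^n\Hel^2(P,P_i)\le\frac{8\,\HH(Y)}{\ln(1/\rho)}.
\]
\end{lemma}

The second is the $\varepsilon$-net theorem \cite{HWe}, in the form that we need. For $T\subseteq[n]$, let $D(T)$ be the largest Hamming distance between two patterns in $\cF_{[n]}$ that agree on $T$.

\begin{lemma}[\textbf{Diameter of a cell}]\label{lem:net}
If $T$ contains each index independently with probability $0<\rho\le1$, then $\E\,D(T)\le3\,\varphi(2\rho n)/\rho$.
\end{lemma}

The third concerns the selection rule.

\begin{definition}\label{def:tree}
Consider a finite rooted tree with all leaves at depth $J$, positive numbers $\lambda_1,\dots,\lambda_J$, and a real function $L$ on the leaves. Set $V=L$ on the leaves. For a node $u$ at depth $j-1$, set
\[
V(u)=-\frac1{\lambda_j}\ln\sum_{v\text{ child of }u}e^{-\lambda_jV(v)}.
\]
Walk down from the root, moving from $u$ at depth $j-1$ to its child $v$ with probability $e^{-\lambda_j(V(v)-V(u))}$. The law of the final leaf is denoted $Q_L$.
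\end{definition}

\begin{lemma}[\textbf{Selection on a tree}]\label{lem:tree}
Suppose that $\sum_j\lambda_j\le1/2$, and let $M_j$ be the number of nodes at depth $j$.
\begin{enumerate}
\item $\E_{Q_L}L\le\min L+\sum_{j=1}^J(\ln M_j)/\lambda_j$.
\item Let $g_1,\dots,g_n$ be $\{0,1\}$-valued functions on the leaves. Suppose that any two leaves with a common ancestor at depth $j$ differ in at most $D_j$ of these functions. Then
\[
\sum_{i=1}^n\Hel^2(Q_L,Q_{L-g_i})\le\frac14\sum_{j=1}^J\lambda_j^2D_{j-1}.
\]
\end{enumerate}
\end{lemma}

\paragraph{The learner.} Assume $N\ge256$. Let $J\ge1$ be the largest integer with $16^J\le N^{3/4}$, and put
\[
\rho_j=16^j/N,\qquad\lambda_j=2^j/\sqrt N\qquad(1\le j\le J).
\]
\begin{enumerate}
\item Give each index $i$ an independent uniform number $\xi_i\in[0,1]$. Let $T_0=\emptyset$ and $T_j=\{i:\xi_i\le\rho_j\}$.
\item Form the tree whose nodes at depth $j$ are the patterns in $\cF_{T_j}$. The parent of a pattern is its restriction to $T_{j-1}$.
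\item For each leaf $v$, let $h_v$ be its representative, and let $L(v)$ be the number of errors of $h_v$ on the whole input.
\item Draw $v\sim Q_L$ and output $h_v$. The numbers $\xi_i$ are not released.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $N<256$, output a fixed hypothesis. It has zero CMI, and its excess error is at most $1\le16/\sqrt N$. So assume $N\ge256$, and fix a sample $S$.

We begin with the parameters. We have $\rho_J\le N^{-1/4}\le1/4$ and $\sum_j\lambda_j\le2N^{3/16-1/2}\le1/2$. Maximality of $J$ gives $8^{J+1}>N^{9/16}$, and hence $J16^{-J}\le8^{-J}/2\le4/\sqrt N$. Write $D_j=D(T_j)$, so that $D_0\le n$. Since $\E|T_j|=16^jd$, the bound \eqref{eq:sauer}, Jensen's inequality and Lemma~\ref{lem:net} give, for $j\ge1$,
\begin{equation}\label{eq:scales}
\E\ln M_j\le\varphi(16^jd)\le4dj,\qquad \E D_j\le\frac{3\,\varphi(2\cdot16^jd)}{\rho_j}\le\frac{15\,nj}{16^j}.
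\end{equation}

\emph{Empirical error.} The pattern on $T_J$ of an empirical risk minimizer is a leaf. The representative of that leaf makes at most $D_J$ more errors than the minimizer. By Lemma~\ref{lem:tree} and \eqref{eq:scales}, the expected number of excess errors is at most
\[
\E D_J+\sum_{j=1}^J\frac{\E\ln M_j}{\lambda_j}\le\frac{60n}{\sqrt N}+4d\sqrt N\sum_{j\ge1}\frac j{2^j}=68\sqrt{nd}.
\]

\emph{Sensitivity.} Let $B_i=\one[i\in T_J]$, let $P=A(S)$, and let $P_i$ be the law of the output given $B_i=0$. Thus $P_i$ describes a run in which $z_i$ is counted in the errors but is not used to build the tree. We compare $P_i$ with both $P$ and $A(S^{-i})$.

By Fact~\ref{fact:rep}, the entropy of the output is at most $\varphi(n)$, which is at most $\frac54d\ln N$ for $N\ge256$. Lemma~\ref{lem:secret} gives
\begin{equation}\label{eq:first}
\sum_i\Hel^2(P,P_i)\le\frac{8\cdot\frac54d\ln N}{\frac14\ln N}=40d.
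\end{equation}

Next let $g_i(v)=\ell(h_v,z_i)$, and identify each leaf with its representative. Given $B_i=0$, the tree and its representatives have the same distribution as in a run on $S^{-i}$. Therefore
\[
P_i=\E[Q_L\mid B_i=0],\qquad A(S^{-i})=\E[Q_{L-g_i}\mid B_i=0].
\]
It follows that
\begin{align}
\sum_i\Hel^2\big(P_i,A(S^{-i})\big)
&\stackrel{(a)}{\le}\frac43\,\E\sum_i\Hel^2(Q_L,Q_{L-g_i})
\stackrel{(b)}{\le}\frac13\sum_{j=1}^J\lambda_j^2\,\E D_{j-1}\notag\\
&\stackrel{(c)}{\le}\frac13\sum_{j\ge1}\frac{4^j}{N}\cdot\frac{15\,nj}{16^{j-1}}
=80d\sum_{j\ge1}\frac j{4^j}\le36d.\label{eq:second}
\end{align}
The reasons are as follows.
\begin{enumerate}[label=(\alph*)]
\item $\Hel^2$ is jointly convex and nonnegative, and $\Pr(B_i=0)\ge3/4$.
\item This is Lemma~\ref{lem:tree}. Leaves with a common ancestor at depth $j$ have representatives whose patterns agree on $T_j$.
\item Use \eqref{eq:scales} for $j\ge2$, and $D_0\le n$ for $j=1$.
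\end{enumerate}

The triangle inequality, \eqref{eq:first} and \eqref{eq:second} give $\Sens(A,S)\le2(40+36)d=152d$ for every $S$. By Lemma~\ref{lem:sens}, $\CMI(A)\le608d$. The bound on the true error follows from Lemma~\ref{lem:gen}, since $\sqrt{2\cdot608}<35$ and $\E\min_hL_S(h)\le\inf_hL_p(h)$.
\end{proof}

For a loss $\ell(h,z)\in[0,1]$, the \emph{pseudo-dimension} is the VC dimension of the class of functions $(z,t)\mapsto\one[\ell(h,z)>t]$, $h\in\cH$.

\begin{corollary}\label{cor:real}
Every $[0,1]$-valued loss of pseudo-dimension $d\geq 1$ has a proper learner with $\CMI(A)\le608d$ and $\E\,L_S(A(S))\le\inf_hL_S(h)+104\sqrt{d/n}$ for every $S$.
\end{corollary}

The corollary is proved in Appendix~\ref{app:upper}, and Theorem~\ref{thm:lower} in Appendix~\ref{app:lower}.

\section{The Realizable Case}\label{sec:real}

The learner for this case is simpler. For $0<\lambda\le1$, let $A_\lambda$ draw a pattern $f$ on the whole input with probability proportional to $e^{-\lambda|f|}$, where $|f|=\sum_if_i$, and output its representative.

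\begin{lemma}\label{lem:gibbs}
For every realizable sample $S$,
\[
\E\,L_S(A_\lambda(S))\le\frac{\varphi(n)}{\lambda n},\qquad \Sens(A_\lambda,S)\le11d+4\lambda\varphi(n).
\]
\end{lemma}

The term $11d$ accounts for deletions that merge two patterns, and so remove a representative. The other term accounts for the change in the weights.

For the lower bound we use a $d$-fold product of singletons. Singletons without the empty hypothesis are also the standard obstruction to optimal proper learning \cite{BHMZ}.

\begin{definition}
Let $M=\lceil\sqrt N\rceil$ and $\cX=([d]\times[M])\cup\{*\}$. The class $\cH_{M,d}$ consists of the functions that are $0$ at $*$ and are $1$ at exactly one point in each block $\{t\}\times[M]$.
\end{definition}

For $M\geq 2$ this class has VC dimension $d$. One point from each block can be shattered, and two points from the same block cannot.

\begin{lemma}\label{lem:luck}
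Let $N$ exceed a sufficiently large absolute constant. Let $q\ge160$ be real and $K\ge1$ an integer, with $24qK\le\ln N$. Let $A$ be a proper learner for $\cH_{M,d}$. Suppose that either $K=1$, or $\CMI_p(A)\le qd/64$ for all realizable $p$. Then some realizable $p$ satisfies
\[
\E\,L_p(A(S))\ge\frac{d\,qK^2}{5n}.
\]
\end{lemma}

In the hard distribution, the expected number of occurrences of a point is one of $0,q,4q,\dots,K^2q$. Consecutive values are about $\sqrt q$ standard deviations apart. Each value is $e^{6q}$ times as common as the one before it, so a point that seems to be at a low level is usually at a higher one. There is room for $K\approx(\ln N)/q$ levels, and the top value $K^2q$ is the source of the squared logarithm. Both lemmas are proved in Appendix~\ref{app:real}.

\begin{proof}[Proof of Theorem~\ref{thm:real}]
For the first part take $\lambda=b/(32\varphi(n))\le1$. Lemmas~\ref{lem:sens} and~\ref{lem:gibbs} give $\CMI_p(A_\lambda)\le44d+b/2\le b$ for realizable $p$. By Lemma~\ref{lem:gen}, the expected true error is at most $(96\varphi(n)^2/b+2b)/n$. This is $O(R)$ because $b\le d\ln N$.

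For the second part, suppose first that $b\le d\ln N/1536$. Apply Lemma~\ref{lem:luck} with $q=64b/d$ and $K=\lfloor\ln N/(24q)\rfloor\ge\ln N/(48q)$. The error is $\Omega(d\ln^2N/(qn))=\Omega(R)$. If $b>d\ln N/1536$, apply the lemma with $K=1$ and $q=\ln N/24$, which is at least $160$ for large $N_0$. The error is $\Omega(d\ln N/n)=\Omega(R)$.
\end{proof}

\section{Discussion and Directions for Further Work}

Our results describe the conditional information complexity of proper learning in both the agnostic and the realizable case. They leave open whether an improper learner can always achieve CMI $O(d)$ together with error $O(d/n)$ on realizable data. The lower bound in Theorem~\ref{thm:real} says nothing about this, since the all-zero function is perfect on its hard distributions. By Lemma~\ref{lem:sens}, it would suffice to construct a consistent learner of sensitivity $O(d)$.

A second question is how the trade-off behaves between the two cases, when the best hypothesis has small but positive error.

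Finally, our learners enumerate patterns, so they are efficient only for small $d$. It would be useful to know whether the bounds of Theorem~\ref{thm:main} can be attained with polynomially many calls to an oracle that minimizes weighted empirical error and breaks ties by a fixed order.

\appendix

\section{Proofs}

\subsection{Upper Bound for VC Classes}\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:secret}]
Fix $i$ and let $r(y)=\Pr(B_i=1\mid Y=y)$. Bayes' rule gives $P_i(y)=P(y)(1-r(y))/(1-\rho)$. Since $(1-\sqrt x)^2\le(1-x)^2$ for $x\ge0$,
\[
\Hel^2(P,P_i)=\E\left(1-\sqrt{\frac{1-r(Y)}{1-\rho}}\right)^2\le\frac{\E(r(Y)-\rho)^2}{(1-\rho)^2}\le2\,\E(r(Y)-\rho)^2.
\]
Let $\kl$ denote the KL divergence between Bernoulli distributions. By Claim~\ref{claim:pinsker},
\[
\II(B_i;Y)=\E\,\kl(r(Y)\,\|\,\rho)\ge\tfrac14\ln(1/\rho)\,\E(r(Y)-\rho)^2.
\]
Thus $\Hel^2(P,P_i)\le8\,\II(B_i;Y)/\ln(1/\rho)$. As the $B_i$ are independent,
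\[
\sum_i\II(B_i;Y)\le\II(B_1,\dots,B_n;Y)\le\HH(Y).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:net}]
As a function of $T$, choose two patterns attaining $D(T)$, and let $\Delta$ be the set of indices where they differ. Let $T'$ be an independent copy of $T$, and let $W=T\cup T'$. Since $\Delta$ is disjoint from $T$ and independent of $T'$,
\[
\E|\Delta\cap W|=\E|\Delta\cap T'|=\rho\,\E D(T).
\]
Let $\mathcal D_W$ be the family of disagreement sets of pairs of patterns in $\cF_W$. It has at most $|\cF_W|^2$ members, and $\Delta\cap W$ is a member that avoids $T$. Given $W$, its elements lie outside $T$ independently, each with probability $(1-\rho)/(2-\rho)\le1/2$. Hence
\[
\E\big[2^{|\Delta\cap W|}\,\big|\,W\big]\le\sum_{B\in\mathcal D_W}2^{|B|}\Pr(B\cap T=\emptyset\mid W)\le|\cF_W|^2.
\]
Jensen's inequality, \eqref{eq:sauer} and $\E|W|\le2\rho n$ now give $\E|\Delta\cap W|\le(2/\ln2)\,\varphi(2\rho n)\le3\,\varphi(2\rho n)$.
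\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:tree}]
Let $v_0,\dots,v_J$ be the random path.

For the first part, the transition probabilities give $\lambda_j\E[V(v_j)-V(v_{j-1})]=\HH(v_j\mid v_{j-1})\le\ln M_j$. The value of a node is at most that of each of its children, so $V(v_0)\le\min L$. Divide by $\lambda_j$ and sum over $j$.

For the second part, fix $g=g_i$ and interpolate. For $t\in[0,1]$, let $V_t$ be the value function of $L-tg$, let $Q_t=Q_{L-tg}$, and let $\E_t$ denote expectation under $Q_t$. Let $m_t(u)\in[0,1]$ be the expectation of $g(v_J)$ under $Q_t$, given that the path visits $u$.

Differentiating the recursion for $V_t$ shows that $\frac{d}{dt}V_t(u)$ is the average of $\frac{d}{dt}V_t(v)$ over the children $v$ of $u$, weighted by the transition probabilities. By induction from the leaves, $\frac{d}{dt}V_t(u)=-m_t(u)$. Since $\ln Q_t(v_J)=\sum_j\lambda_j(V_t(v_{j-1})-V_t(v_j))$, we obtain
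\[
s_t:=\frac{d}{dt}\ln Q_t(v_J)=\sum_{j=1}^J\lambda_j\big(m_t(v_j)-m_t(v_{j-1})\big).
\]
In particular $|s_t|\le1/2$, so $Q_t\le e^{1/2}Q_0\le2Q_0$ at every leaf. Writing $g$ for $g(v_J)$,
\begin{align*}
\E_t s_t^2&\stackrel{(a)}{=}\sum_j\lambda_j^2\,\E_t\big(m_t(v_j)-m_t(v_{j-1})\big)^2
\stackrel{(a)}{\le}\sum_j\lambda_j^2\,\E_t\big(g-m_t(v_{j-1})\big)^2\\
&\stackrel{(b)}{\le}\sum_j\lambda_j^2\,\E_t\big(g-m_0(v_{j-1})\big)^2
\stackrel{(c)}{\le}2\sum_j\lambda_j^2\,\E_0\,\mathrm{Var}(g\mid v_{j-1}).
\end{align*}
The reasons are as follows.
\begin{enumerate}[label=(\alph*)]
\item Under $Q_t$, the sequence $m_t(v_j)$ is a martingale ending at $g$, so its increments are orthogonal.
\item The conditional expectation minimizes the mean squared error.
\item $Q_t\le2Q_0$.
\end{enumerate}
The curve $t\mapsto\sqrt{Q_t}$ has squared Euclidean speed $\frac14\E_ts_t^2$. By the Cauchy--Schwarz inequality,
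\[
\Hel^2(Q_L,Q_{L-g_i})\le\frac14\int_0^1\E_ts_t^2\,dt\le\frac12\sum_j\lambda_j^2\,\E_0\,\mathrm{Var}(g_i\mid v_{j-1}).
\]
The measure $Q_0=Q_L$ is the same for all $i$. Given $v_{j-1}$, draw two independent leaves $v,v'$ from it. Then
\[
\sum_i\mathrm{Var}(g_i\mid v_{j-1})=\frac12\,\E\Big[\sum_i(g_i(v)-g_i(v'))^2\,\Big|\,v_{j-1}\Big]\le\frac{D_{j-1}}2.
\]
Summing the previous inequality over $i$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:real}]
Draw $t_1,\dots,t_n$ independently and uniformly from $\{0,\frac1n,\dots,\frac{n-1}n\}$. Run the learner of Theorem~\ref{thm:main} on the examples $(z_i,t_i)$ with the binary loss $\ell'(h,(z,t))=\one[\ell(h,z)>t]$, and let $h$ be its output. The vector $t$ is independent of $U$, so $\II(U;h)\le\II(U;h\mid t)\le608d$.

For a fixed hypothesis $h_0$, the expectation of $\ell'(h_0,(z,t_i))$ lies between $\ell(h_0,z)$ and $\ell(h_0,z)+1/n$. So the expected empirical $\ell'$-error of $h$ is at most $\inf_{h_0}L_S(h_0)+1/n+68\sqrt{d/n}$. Now apply Lemma~\ref{lem:gen} to the supersample whose $i$-th pair consists of $z_i$ with two independent thresholds, and average over the thresholds. The expected $\ell'$-error on the ghost sample is at least $\E L_S(h)$, and it exceeds that on the training sample by at most $35\sqrt{d/n}$. Finally, $1/n\le\sqrt{d/n}$.
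\end{proof}

\subsection{Lower Bound for Every Class}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Write labels and predictions as $\pm1$, and identify a shattered set with $[d]$. For $\mu\in(-1,1)^d$, let $p_\mu$ choose $x$ uniformly from $[d]$ and then a label of mean $\mu_x$. Put $k=1/(81\varepsilon^2)\ge1$, and draw the coordinates of $\mu$ independently with density proportional to $(1-u^2)^{k-1}$. Then $\E\mu_x^2=1/(2k+1)$ and $\E\mu_x^4=3/((2k+1)(2k+3))$. H\"older's inequality gives
\[
\E|\mu_x|\ge\frac{(\E\mu_x^2)^{3/2}}{(\E\mu_x^4)^{1/2}}\ge\frac1{\sqrt{3(2k+1)}}\ge\frac1{3\sqrt k}=3\varepsilon.
\]
The excess error of $h=A(S)$ is $\frac1{2d}\sum_x(|\mu_x|-\mu_xh(x))$. Set $f_x(\mu)=\E[h(x)\mid\mu]$, which is a polynomial in $\mu$. The accuracy assumption implies $\sum_x\E[\mu_xf_x(\mu)]\ge d\varepsilon$.

Differentiating the likelihood of the sample gives
\[
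(1-\mu_x^2)\frac{\partial f_x}{\partial\mu_x}=\E\Big[h(x)\sum_{i:\,x_i=x}(y_i-\mu_x)\,\Big|\,\mu\Big].
\]
By integration by parts, the left side has expectation $2k\,\E[\mu_xf_x(\mu)]$. Summing over $x$,
\[
\E\sum_{i=1}^nh(x_i)(y_i-\mu_{x_i})\ge2kd\varepsilon=\frac{2d}{81\varepsilon}.
\]
The same sum over the ghost sample has mean zero. Apply Lemma~\ref{lem:gen}, for each $\mu$, to $g(h,(x,y))=(2+h(x)(y-\mu_x))/4$. It bounds the left side by $4\sqrt{2n\sup_p\CMI_p(A)}$, and the theorem follows.
\end{proof}

\subsection{Realizable Case}\label{app:real}

\begin{proof}[Proof of Lemma~\ref{lem:gibbs}]
Let $\cF=\cF_{[n]}$ and $Q(f)=e^{-\lambda|f|}/Z$. Realizability gives $Z\ge1$, so
\begin{equation}\label{eq:gibbs}
\lambda\,\E_Q|f|=\HH(Q)-\ln Z\le\varphi(n).
\end{equation}
This is the first claim.

Call two patterns in $\cF$ an \emph{edge} in direction $i$ if they differ only at $i$. Let $O_i$ contain, from each such edge, the endpoint whose representative comes later. Deleting $i$ merges the endpoints of these edges and no other patterns, and a merged pattern keeps the earlier representative. Identify each pattern in $\cF$ with its representative. Then $A_\lambda(S^{-i})$ is proportional to $Q(f)u_i(f)$, where
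\[
u_i(f)=\one[f\notin O_i]\,e^{\lambda f_i}.
\]
For a unit vector $y$ and a nonzero vector $x$, the triangle inequality gives $\|x/\|x\|-y\|\le2\|x-y\|$. Apply this to $y=\sqrt Q$ and $x=\sqrt{Qu_i}$, and use $e^{\lambda/2}-1\le\lambda$:
\begin{equation}\label{eq:onedel}
\Hel^2\big(A_\lambda(S),A_\lambda(S^{-i})\big)\le4\,\E_Q(\sqrt{u_i}-1)^2\le4Q(O_i)+4\lambda^2\E_Qf_i.
\end{equation}

The probabilities of the endpoints of an edge differ by a factor $e^\lambda\le e$. As in \cite{Hau}, apply Theorem~\ref{thm:HLW} to the level sets of $Q$:
\begin{align*}
\sum_iQ(O_i)&\le e\sum_{\{f,f'\}\text{ edge}}\min\{Q(f),Q(f')\}
=e\int_0^\infty\#\big\{\text{edges inside }\{Q>s\}\big\}\,ds\\
&\le ed\int_0^\infty|\{Q>s\}|\,ds=ed.
\end{align*}
Sum \eqref{eq:onedel} over $i$, and use \eqref{eq:gibbs} and $4e<11$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:luck}]
We construct a random realizable distribution. For $0\le k\le K$, put $r_k=qk^2$, and let $w_k$ be probabilities proportional to $e^{6qk}$. Assign to the points of $[d]\times[M]$ independent \emph{levels} with law $w$, conditioned on every block containing a point of level $0$. A point of level $k$ gets mass $r_k/n$, the point $*$ gets the remaining mass, and all labels are $0$. A hypothesis that selects a point of level $0$ in each block has zero error.

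We have $r_K\le\ln^2N$. So for every assignment of levels, the mass outside $*$ is at most $\eta:=M\ln^2N/N$. For large $N$, this satisfies $\eta\le1/2$ and $10\eta\ln^2N\le1$. Also $\frac12\ge w_0\ge\frac12e^{-6qK}\ge\frac12N^{-1/4}$, and hence $Mw_0\ge\frac12N^{1/4}$. The probability that a given block has exactly one point of level $0$ is
\[
\frac{Mw_0(1-w_0)^{M-1}}{1-(1-w_0)^M},
\]
which is therefore at most $1/20$ for large $N$.

Draw a supersample from this distribution $p$. Let $S$ be the training sample and $h=A(S)$. Fix a block $t$. Let $x_t$ be the point that $h$ selects in it, let $k_t$ be its level, and let $a$ and $a_*$ count the occurrences of $x_t$ and $*$ in $S$.

\medskip
\emph{Step 1: the selected point is at the top level or is underrepresented.} Call a level $k<K$ \emph{ordinary} if $k=0$ or $a>qk(k-1)$. We claim that
\begin{equation}\label{eq:ordinary}
\Pr(k_t\text{ is ordinary})\le1/10.
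\end{equation}
Condition on $S$, on $h$, and on the levels of all points other than $x_t$. Except with probability $1/20$, another point of the block has level $0$, and we assume that this is so. The output is independent of the levels given $S$. So the conditional probability that $k_t=k$ is proportional to
\[
\omega_k=w_k\,r_k^{\,a}\,(1-\sigma-r_k/n)^{a_*},
\]
where $\sigma$ is the mass outside $\{*,x_t\}$ and $0^0=1$.

Let $k<K$ and $\delta=r_{k+1}-r_k=q(2k+1)\le\ln^2N$. Since $a_*\le n$,
\[
\left(\frac{1-\sigma-r_{k+1}/n}{1-\sigma-r_k/n}\right)^{a_*}\ge\left(1+\frac{\delta}{n(1-\eta)}\right)^{-n}\ge e^{-\delta/(1-\eta)}\ge e^{-\delta-1}.
\]
If $k\ge1$ is ordinary, then
\[
a\ln\frac{r_{k+1}}{r_k}=2a\ln\Big(1+\frac1k\Big)\ge\frac{2qk(k-1)}{k+1}\ge2q(k-2).
\]
In that case $\omega_{k+1}/\omega_k\ge\exp\big(6q+2q(k-2)-q(2k+1)-1\big)=e^{q-1}$. If $k=0$, then either $a>0$ and $\omega_0=0$, or $a=0$ and $\omega_1/\omega_0\ge e^{5q-1}$. Thus $\omega_k\le e^{1-q}\omega_{k+1}$ for every ordinary $k$. The ordinary levels together have conditional probability at most $e^{1-q}\le1/20$, which proves \eqref{eq:ordinary}.

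\medskip
\emph{Step 2: underrepresentation is visible in the supersample.} Consider the pairs of the supersample that consist of one copy of $x_t$ and one copy of $*$. Let $a'$ count those in which $x_t$ is the training example, and $b'$ those in which it is the ghost. Define the event
\[
E_t=\big\{\,b'>a'\ \text{ and }\ (b'-a')^2\ge q(a'+b')/8\,\big\}.
\]
By Markov's inequality, $a_*\ge(1-10\eta)n$ except with probability $1/10$. Condition on the levels, on $S$ and on $h$. Suppose that this bound on $a_*$ holds, and that $k=k_t$ is neither $K$ nor ordinary. Then $k\ge1$ and $a'\le a\le r_k-qk$.

The ghost sample is still distributed as $p^n$. So $b'$ is binomial with parameters $a_*$ and $r_k/n$. Its mean lies in $[r_k-1,r_k]$, and its variance is at most $qk^2$. By Chebyshev's inequality, it is within $qk/4$ of its mean except with probability $16/q\le1/10$. When it is,
\[
b'-a'\ge\tfrac34qk-1\ge\tfrac12qk,\qquad a'+b'\le2qk^2,
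\]
and $E_t$ occurs. Together with \eqref{eq:ordinary}, this gives
\begin{equation}\label{eq:Et}
\Pr(E_t)\ge\tfrac7{10}-\Pr(k_t=K).
\end{equation}

\medskip
\emph{Step 3: the information adds over the blocks.} Fix the supersample and $h$, and replace $U$ by independent uniform bits. Then $a'+b'$ is fixed, and $b'-a'$ is a sum of $a'+b'$ independent signs. By Hoeffding's inequality, $E_t$ now has probability at most $e^{-q/16}$. The events for different blocks involve disjoint sets of pairs, so they are now independent. Hence $F=\frac q{16}\sum_t\one[E_t]$ satisfies $\E\,e^F\le2^d$ under the new bits.

Apply \eqref{eq:DV} for each supersample, and average over the supersample and the levels. With \eqref{eq:Et}, this gives
\begin{equation}\label{eq:avgcmi}
\E_p\,\CMI_p(A)\ge\frac q{16}\Big(\frac{7d}{10}-\sum_t\Pr(k_t=K)\Big)-d\ln2.
\end{equation}

We conclude that $\sum_t\Pr(k_t=K)\ge d/5$ under either hypothesis of the lemma. If $K=1$, this follows from \eqref{eq:ordinary}, as level $0$ is ordinary. Otherwise, a smaller sum would make the right side of \eqref{eq:avgcmi} at least $qd/32-d\ln2>qd/64$, contrary to the assumption.

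The true error of $h$ is $\sum_tr_{k_t}/n$. Its expectation is therefore at least $dr_K/(5n)$, and some assignment of the levels attains this bound.
\end{proof}

\section{Miscellaneous}\label{app:misc}

The following is a weak form of the refinement of Pinsker's inequality in \cite{OW}.

\begin{claim}\label{claim:pinsker}
For $0<\rho<1$ and $0\le r\le1$, we have $\kl(r\,\|\,\rho)\ge\frac14\ln(1/\rho)\,(r-\rho)^2$.
\end{claim}

\begin{proof}
Let $\Lambda=\ln(1/\rho)$. If $\Lambda\le8$, Pinsker's inequality $\kl(r\,\|\,\rho)\ge2(r-\rho)^2$ suffices. Assume $\Lambda>8$.

On $(0,\sqrt\rho\,]$, the second derivative of $x\mapsto\kl(x\,\|\,\rho)$ is at least $\rho^{-1/2}\ge\Lambda/2$. The function and its first derivative vanish at $\rho$, so Taylor's theorem settles the case $r\le\sqrt\rho$. If $r>\sqrt\rho$, then $\ln x\ge1-1/x$ gives
\[
\kl(r\,\|\,\rho)\ge r\ln(r/\rho)+\rho-r\ge r(\Lambda/2-1)\ge r\Lambda/4\ge\Lambda(r-\rho)^2/4.\qedhere
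\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:gen}]
Let $\Sigma(h)=\sum_i(g(h,\tilde z_{i,0})-g(h,\tilde z_{i,1}))^2$. For fixed $h$ and independent uniform bits, $G'-G$ is a sum of independent symmetric two-valued terms, so $\E\,e^{\theta(G'-G)}\le e^{\theta^2\Sigma(h)/2}$. Thus \eqref{eq:DV} gives, for every real $\theta$,
\[
\theta\,\E(G'-G)-\tfrac12\theta^2\,\E\Sigma(h)\le\II(U;h).
\]
The first bound follows from $\Sigma\le n$ by optimizing $\theta$. The second follows from $\Sigma\le G+G'$ with $\theta=1$. For the last two statements, take $g=\ell$, average over $\tilde z\sim p^{2n}$, and use Jensen's inequality.
\end{proof}

\begin{theorem}[Density of the one-inclusion graph, \cite{HLW}]\label{thm:HLW}
A set $\mathcal G\subseteq\{0,1\}^n$ of VC dimension at most $d$ contains at most $d|\mathcal G|$ unordered pairs at Hamming distance one.
\end{theorem}

\end{document}
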